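# Minimax detection of ineffective features for a regular decision boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** For binary classification with $d$ features on the torus, we test whether the first $s$ features give the same Bayes error probability as all of them. The feature density is bounded, and the difference of the weighted class densities is $\beta$-Hölder with $\beta>1$. Under the null hypothesis this difference vanishes only where its gradient does not. We determine the smallest increase of the Bayes error that can be detected from $n$ observations. For an explicit $\beta_c<2$, it is of order $n^{-4\beta/(4\beta+d+1)}$ if $\beta>\beta_c$, and of order $n^{-2\beta^2/(2\beta+s)}(\ln n)^{-2\beta(\beta+s)/(2\beta+s)}$ if $\beta<\beta_c$. At $\beta=\beta_c$ we determine only the exponent. The rate is polynomially faster than the rate of classification, and it is faster than $n^{-1/2}$ if $\beta>(d+1)/4$. For $d<4\beta+1$, the same rates hold when the conditions are imposed on the regression function and the feature density is merely bounded away from zero and infinity.

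**AMS Classification:** 62G10, 62H30.

**Key words and phrases:** classification, Bayes error probability, dimension reduction, minimax separation rate, strongly consistent test

## 1 The testing problem for a regular boundary

A group of features is ineffective for a classification problem if deleting it does not change the Bayes error probability. The natural test estimates the two Bayes errors and compares them. Györfi and Walk [8] constructed such tests and pointed to the main obstacle, the lack of fast estimates of the Bayes error. This leaves open how small a loss can be detected by any test.

We answer this question for smooth problems in which the regression function crosses zero with nonzero slope. The optimal test estimates neither Bayes error. It checks whether the regression function vanishes along the decision boundary of the reduced problem. That boundary is unknown, and there is a critical smoothness below which this ignorance changes the rate.

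Let $X=(\hat X,Z)$ have density $f$ on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, where $\hat X$ consists of the first $s$ components, $1\le s<d$. We write points as $x=(w,z)$ with $w\in\mathbb T^s$. Let $Y$ be a $\pm1$ valued label and put $D(x)=\mathbb E\{Y\mid X=x\}$. Denote by $L^*$ and $\hat L^*$ the Bayes error probabilities based on $X$ and on $\hat X$. The error probability of a decision $g$ satisfies

$$L(g)-L^*=\mathbb E\{\mathbb I_{\{g(X)\ne \operatorname{sign}D(X)\}}|D(X)|\} \tag{1}$$

(Theorem 2.2 in [6]). Therefore

$$\Delta:=\hat L^*-L^*=\int\min\Big\{\int (Df)_+\,dz,\int (Df)_-\,dz\Big\}\,dw. \tag{2}$$

From $n$ independent copies of $(X,Y)$ we test the hypothesis

$$\Delta=0. \tag{3}$$

Fix $\beta>1$, $B\ge1$ and $b>0$, and let $\ell$ be the largest integer less than $\beta$. A function belongs to $\mathcal H(\beta,B)$ if its partial derivatives of orders $0,\dots,\ell$ are bounded by $B$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $B$. We use the following conditions.

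- *Model A* means that $f\le B$ and $\varphi:=Df\in\mathcal H(\beta,B)$. Here $\varphi$ is the difference of the two class densities, weighted by the class probabilities.
- *Model B* means that $1/B\le f\le B$ and $\varphi:=D\in\mathcal H(\beta,B)$. No smoothness of $f$ is assumed.
- The function $\varphi$ is *regular* if, for all $x$,
$$|\varphi(x)|+\|\nabla\varphi(x)\|\ge b. \tag{4}$$

A nonvanishing gradient on the decision boundary is the usual assumption in asymptotic expansions of the error probability (cf. Samworth [14]). By (2) and continuity, in both models (3) holds if and only if $\varphi(w,z)\varphi(w,z')\ge0$ for all $w,z,z'$.

Fix one of the models. Let $\mathcal P_0$ consist of its distributions that satisfy (3) and (4). Let $\mathcal P_1(\varepsilon)$ consist of its distributions with $\Delta\ge\varepsilon$, regular or not. Put

$$e_n(\varepsilon)=\inf\Big(\sup_{\mathcal P_0}\mathbb P\{\text{reject}\}+\sup_{\mathcal P_1(\varepsilon)}\mathbb P\{\text{accept}\}\Big),$$

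where the infimum is over all, possibly randomized, tests.

Let $\beta_c$ be the positive root of $4\beta^2+(d-3)\beta=2s$. One always has $\beta_c<2$, and $\beta_c>1$ if and only if $s>(d+1)/2$. Define

$$\varepsilon_n=\begin{cases}n^{-\frac{4\beta}{4\beta+d+1}},&\beta\ge\beta_c,\\[2pt] n^{-\frac{2\beta^2}{2\beta+s}}(\ln n)^{-\frac{2\beta(\beta+s)}{2\beta+s}},&\beta<\beta_c.\end{cases} \tag{5}$$

Thus $\varepsilon_n=n^{-2\beta a+o(1)}$, where

$$a=\min\Big\{\frac2{4\beta+d+1},\frac{\beta}{2\beta+s}\Big\}.$$

For the upper bounds in Model B we assume that

$$da<1. \tag{6}$$

This holds if $d<4\beta+1$, in particular whenever $d\le5$. Model A needs no such restriction.

We prove that, for $\beta\ne\beta_c$ and $b$ small enough, $\varepsilon_n$ is the minimax separation rate. That is, for each $\alpha\in(0,1)$ there are constants $c_*,C_*>0$ such that

(I) $\limsup_n e_n(C_*\varepsilon_n)\le\alpha$ (Theorems 1 and 2),

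(II) $\liminf_n e_n(c_*\varepsilon_n)\ge1-\alpha$ (Theorem 3).

The closest earlier work is [8], which deals with $s=d-1$ under Lipschitz, margin and strong density conditions. For margin exponent one and the best cell size, the threshold of the partitioning test there is of order $\ln n\,(n^{-1/2}+n^{-2/(d+2)})$. Györfi, Linder and Walk [7] gave a nearest neighbor test with threshold $\ln n/\sqrt n$, which is consistent under conditions on the distribution. Williamson et al. [17] developed root-$n$ inference for differences of optimal risks, provided that the predictors are estimated fast enough. Shi, Song and Lu [15] tested the analogue of (3) for treatment decisions. For the stronger hypothesis of conditional independence, Sutherland [16] showed that no universally consistent test exists.

For regular boundaries, Chen, Chen and Gao [4] proved root-$n$ normality of plug-in estimates of the optimal welfare, an analogue of $L^*$, when the regression function is estimated uniformly with error $o(n^{-1/4})$. Chen and Gao [5] studied minimax estimation of integrals over level sets. We know of no earlier determination of the separation rate for (3) with a regular boundary.

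The rate (5) is polynomially smaller than $n^{-2\beta/(2\beta+d)}$, the classification rate of Audibert and Tsybakov [1] for margin exponent one. It is polynomially smaller than $n^{-1/2}$ exactly when $\beta>(d+1)/4$. By contrast, Juditsky and Nemirovski [11] showed that testing the positivity of a Hölder function, with no condition like (4), is as hard as estimating it, up to logarithmic factors.

We borrow several techniques. Quadratic statistics and the $\chi^2$ lower bound are classical (Ingster and Suslina [10]). The hyperbolic truncation of products follows Robins et al. [13]. Polynomial and Fourier methods for nonsmooth functionals, and priors with matching moments, come from Lepski, Nemirovski and Spokoiny [12]; see also [2], [3] and [9].

## 2 A kernel-based splitting data test

In this section and the next we assume Model A, or Model B with (6). The letters $c,C$ denote positive constants that depend only on $\beta,b,B,d,s$. The sample size is large, and all $o(1)$ terms are uniform over the model. A bar denotes integration over $z$; for example, $\bar\varphi(w)=\int\varphi(w,z)\,dz$. Put

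$$\gamma=\min\{\beta,2\},\quad a_*=\frac{2}{4\beta+d+1},\quad a_d=\frac1{2\beta+d},\quad a_s=\frac1{2\beta+s},\quad a'=\min\{a_s,a\}.$$

Then $a=\min\{a_*,\beta a_s\}$, and $\beta>\beta_c$ if and only if $a_*<\beta a_s$. Moreover,

$$a/2<a_d<a'\le a\le\beta a'. \tag{7}$$

We split the data into blocks whose sizes are independent Poisson variables with total mean at most $n/2$. If more than $n$ observations are needed, the test accepts. This event has probability $o(1)$, so we may treat the blocks as independent Poisson samples.

Fix $a_0>a$, with $a_0<1/d$ in Model B. Partition $\mathbb T^d$ into cubic cells $A$ of side $h_0=1/\lceil n^{a_0}\rceil$. The first lemma allows us to handle the two models together.

**Lemma 1.** *From a block of mean size $m\in[n/\ln^2n,n]$ one can compute a random signed measure $\zeta$ on $\mathbb T^d$ such that*

*(a) $\mathbb E\zeta$ has a density $\varphi^*$ with $\|\varphi^*-\varphi\|_\infty\le Ch_0^\beta$;*

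*(b) the restrictions of $\zeta$ to different cells are independent;*

*(c) $\mathbb Var\int\psi\,d\zeta\le Cm^{-1}\sum_Ah_0^d\sup_A\psi^2$ for every bounded measurable $\psi$.*

*Proof.* In Model A, give mass $Y_i/m$ to each point $X_i$. Then $\varphi^*=\varphi$, and the variance in (c) equals $m^{-1}\int\psi^2f$.

In Model B, let $U$ be the vector of monomials of degree at most $\ell$ in the coordinates of $A$, rescaled to the unit cube. Since $f\ge1/B$, the expectation of the matrix

$$(mh_0^d)^{-1}\sum_{X_i\in A}U(X_i)U(X_i)^T$$

has smallest eigenvalue at least $2c$. Call $A$ good if the matrix itself has smallest eigenvalue at least $c$ and $A$ contains at most $2Bmh_0^d$ points. By Bernstein's inequality, a cell is bad with probability at most $Ce^{-cmh_0^d}$, and $mh_0^d$ exceeds a positive power of $n$.

Let the density $\tilde D$ of $\zeta$ be the least squares polynomial of degree $\ell$ on each good cell, and zero on bad cells. On a good cell, $\tilde D(x)$ is a linear combination of the labels. Its weights are bounded by $C/(mh_0^d)$ and reproduce polynomials of degree $\ell$. Given the design, its bias is therefore at most $Ch_0^\beta$ and its variance is at most $C/(mh_0^d)$. This gives (a). Since $a_0>a_d$, it also gives $\mathbb E(\tilde D(x)-D(x))^2\le C/(mh_0^d)$. Poisson sampling gives (b), and (c) follows. □

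Take a smooth, compactly supported function on $\mathbb R$ with integral one and vanishing moments of orders $1,\dots,\ell$. Let $K_j$ be its product kernel with bandwidth $2^{-j}$, on $\mathbb T^d$ or $\mathbb T^s$. For $\psi\in\mathcal H(\beta,2B)$ and any first order partial derivative $\partial$,

$$\|K_j*\psi-\psi\|_\infty\le C2^{-j\beta},\qquad\|\partial K_j*\psi-\partial\psi\|_\infty\le C2^{-j(\beta-1)}. \tag{8}$$

The test begins with a pilot estimate. Put

$$H_d=(\ln n/n)^{a_d},\quad H=\max\{(\ln n/n)^{a_s},n^{-a}\},\quad\delta_d=H_d^\beta,\quad\delta=H^\beta,$$

and choose integers with $2^{-j_d}\asymp H_d$ and $2^{-j_s}\asymp H$. Compute $\zeta$ from a block of mean size $n/4$, and let $\bar\zeta$ be its marginal on $\mathbb T^s$. For a suitable $C_0$, with probability $1-o(1)$,

$$\|K_{j_d}*\zeta-\varphi\|_\infty\le C_0\delta_d,\qquad\|K_{j_s}*\bar\zeta-\bar\varphi\|_\infty\le C_0\delta. \tag{9}$$

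Indeed, the biases are bounded by (8) and Lemma 1(a). The random parts have the usual orders $\sqrt{\ln n/(nH_d^d)}$ and $\sqrt{\ln n/(nH^s)}$. To see this, work on a grid of polynomially many points and use the smoothness of the kernel. Apply Bernstein's inequality in Model A, and Hoeffding's inequality given a design without bad cells in Model B.

Let $\Sigma_0$ be the set of regular $\psi\in\mathcal H(\beta,B)$ with $\psi(w,z)\psi(w,z')\ge0$ for all $w,z,z'$. Fix a sequence that is dense in $\Sigma_0$ in the supremum norm. Let $\varphi_0$ be its first member such that

$$\|K_{j_d}*\zeta-\varphi_0\|_\infty<2C_0\delta_d,\qquad\|K_{j_s}*\bar\zeta-\bar\varphi_0\|_\infty<2C_0\delta.$$

If there is none, the test rejects. Under $\mathcal P_0$ this cannot happen on the event (9).

From now on we condition on the first block, and assume that (9) holds and $\varphi_0$ exists. By (8) and (9), the function $u=\varphi-\varphi_0$ satisfies

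$$\|u\|_\infty\le3C_0\delta_d,\quad\|\bar u\|_\infty\le3C_0\delta,\quad\|\nabla u\|_\infty\le CH_d^{\beta-1},\quad\|\nabla\bar u\|_\infty\le CH^{\beta-1}. \tag{10}$$

Partition $\mathbb T^s$ into cubes $Q$ of a fixed small side, and let $2Q$ and $3Q$ be their concentric enlargements.

**Lemma 2.** *The zero set of $\varphi_0$ is $\{\bar\varphi_0=0\}\times\mathbb T^{d-s}$. If the side of the cubes is small enough, depending only on $\beta,b,B,d,s$, then each $Q$ has one of the following properties:*

*(a) $|\varphi_0|\ge c$ on $Q\times\mathbb T^{d-s}$;*

*(b) for some $i\le s$ and some choice of sign, $\pm\partial_i\varphi_0\ge c$ on $3Q\times\mathbb T^{d-s}$.*

*Proof.* Let $\varphi_0(w,z)=0$. Then $z$ is an extremum of $\varphi_0(w,\cdot)$, so (4) gives $\|\nabla_w\varphi_0(w,z)\|\ge b$. Take $e\in\mathbb R^s$ with $\langle e,\nabla_w\varphi_0(w,z)\rangle>0$. For small $t$, the value $\varphi_0(w+te,z)$ has the sign of $t$. Hence $t\varphi_0(w+te,z')\ge0$ for every $z'$. It follows that

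$$\varphi_0(w,z')=0,\qquad\langle e,\nabla_w\varphi_0(w,z')\rangle\ge0.$$

The equality proves the first assertion, because $\varphi_0(w,\cdot)$ never takes both signs. The inequality holds for all such $e$, so the vectors $\nabla_w\varphi_0(w,z')$ all point in the same direction. Each has length at least $b$. Thus $\pm\partial_i\varphi_0(w,\cdot)\ge b/\sqrt s$ for some $i$ and some sign. The gradient is uniformly Hölder continuous, so (b) holds whenever $2Q$ contains such a point $w$.

Suppose that $2Q$ contains no such point, and let $x\in Q\times\mathbb T^{d-s}$. If $|\varphi_0(x)|$ is below a small constant, then $\|\nabla\varphi_0(x)\|\ge b/2$. Moving parallel to this gradient, we reach a zero within distance $C|\varphi_0(x)|$. For a small enough constant this zero lies in $2Q\times\mathbb T^{d-s}$, which is impossible. Hence (a) holds. □

Call $Q$ active if (b) holds. For an active cube write $w=(t,y)$, where $t$ is the $i$-th coordinate, oriented so that the sign in (b) is positive. From now on $\partial=\partial/\partial t$. By (10), the derivatives $\partial\varphi$, $\partial\bar\varphi$, $\partial\varphi_0$ and $\partial\bar\varphi_0$ lie in $[c/2,B]$ on $3Q\times\mathbb T^{d-s}$.

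Let $\Lambda$ be the set of $y$ in the projection of $Q$ for which $\bar\varphi_0(\cdot,y)$ has a zero $t_0(y)$ in $2Q$. For $y\in\Lambda$, the function $\bar\varphi(\cdot,y)$ has a unique zero $t(y)$ in $3Q$. Moreover, $|t(y)-t_0(y)|\le(C_1-1)\delta$ for a constant $C_1$. Define

$$v(y,z)=\varphi(t(y),y,z),\qquad\mathcal E_Q=\int_\Lambda\int v(y,z)^2\,dz\,dy.$$

Thus $v$ is the restriction of $\varphi$ to the unknown surface $\{\bar\varphi=0\}$. We approximate it on the known layer

$$S=\{(t,y,z):y\in\Lambda,\ |t-t_0(y)|\le C_1\delta\}.$$

On $S$ put

$$\rho=\frac{\partial\varphi_0}{\partial\bar\varphi_0},\qquad\Pi\psi=\psi-\rho\bar\psi,\qquad F=\varphi-\frac{\bar\varphi\,\partial u}{\partial\bar\varphi_0}.$$

Below, $\eta>0$ is a constant that is small enough to meet finitely many requirements.

**Lemma 3.** *Under (3), all $\mathcal E_Q$ vanish. In general, $\Delta\le C\sum_Q\mathcal E_Q$, where the sum is over the active cubes. Furthermore, $|v|\le C\delta_d$, and on $S$*

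$$|\Pi F-v|\le C|t-t(y)|^\gamma+n^{-\beta a-\eta}.$$

*Proof.* Under (3), $\bar\varphi(w)=0$ forces $\varphi(w,\cdot)=0$, so $v=0$. The bound on $|v|$ follows from (10) and $\varphi_0(t_0(y),y,z)=0$.

The decision $\operatorname{sign}\bar\varphi$ uses only $\hat X$, so (1) gives

$$\Delta\le B\int|\varphi|\,\mathbb I_{\{\varphi\bar\varphi\le0\}}\,dx.$$

Cubes with property (a) contribute nothing. Let $Q$ be active, and let $\varphi\bar\varphi\le0$ at a point $(t,y,z)$ of $Q\times\mathbb T^{d-s}$. The functions $\varphi_0$ and $\bar\varphi_0$ have the same sign, so by (10) one of them is $O(\delta_d)$ at this point. Therefore $y\in\Lambda$. Along the line, $\bar\varphi$ has the sign of $t-t(y)$, while $\varphi$ increases with slope at least $c/2$ and equals $v$ at $t(y)$. Hence $|t-t(y)|\le2|v|/c$ and $|\varphi|\le|v|$ at our point. Integration gives the bound on $\Delta$.

Taylor expansion of $\varphi$ and $\bar\varphi$ at $t$ gives

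$$v=\varphi-\bar\varphi\,\frac{\partial\varphi}{\partial\bar\varphi}+O(|t-t(y)|^\gamma).$$

Since $\Pi\partial\varphi_0=0$, we have $\partial\varphi-\rho\,\partial\bar\varphi=\Pi\partial u$. Thus

$$\varphi-\bar\varphi\,\frac{\partial\varphi}{\partial\bar\varphi}=\Pi\varphi-\frac{\bar\varphi\,\Pi\partial u}{\partial\bar\varphi}.$$

Replacing the last denominator by $\partial\bar\varphi_0$ turns the right-hand side into $\Pi F$. Since $|\bar\varphi|\le C\delta$ on $S$, the error of this replacement is at most

$$C\delta H_d^{\beta-1}H^{\beta-1}=n^{-(2\beta-1)a'-(\beta-1)a_d+o(1)}.$$

By (7), if $\beta\le2$ then

$$(2\beta-1)a'+(\beta-1)a_d>a\Big(\frac{2\beta-1}\beta+\frac{\beta-1}2\Big)\ge\beta a.$$

If $\beta\ge2$, the left-hand side exceeds $(3\beta-2)a/2\ge\beta a$. □

The function $F$ contains the product of two unknown functions, and we estimate this product scale by scale. Let $\zeta$ and $\zeta'$ come from two new blocks of mean size $m$. Put

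$$P_{j_s}=K_{j_s}*\bar\zeta,\qquad P_j=(K_j-K_{j-1})*\bar\zeta\quad(j>j_s),$$

$$R_{j_d}=\partial K_{j_d}*\zeta'-\partial\varphi_0,\qquad R_k=\partial(K_k-K_{k-1})*\zeta'\quad(k>j_d).$$

Let $\mathcal I$ be the set of pairs $j\ge j_s$, $k\ge j_d$ with $2^{-j\beta-k(\beta-1)}\ge n^{-\beta a-\eta}$. For an integer $J\ge0$ with $2^{-J}\ge h_0$, define

$$V=\Pi\Big(K_J*\zeta'-\frac1{\partial\bar\varphi_0}\sum_{(j,k)\in\mathcal I}P_jR_k\Big).$$

Let $\sigma$ be Lebesgue measure on $S$ divided by $\delta$. The sections of $S$ in direction $t$ have length $2C_1\delta$, so

$$\sigma\{(w',z'):\|w'-w\|\le h,\ \|z'-z\|\le h'\}\le Ch^{s-1}h'^{\,d-s}. \tag{11}$$

Denote the mean of $V$ by $V_0$ and its covariance kernel by $\Gamma$. We write $\|V_0\|$ for the norm in $L_2(\sigma)$, and $\|\Gamma\|$ for the norm in $L_2(\sigma\times\sigma)$, which is the Hilbert–Schmidt norm.

**Lemma 4.** *If $\beta\ne\beta_c$ and $\eta$ is small enough, then*

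$$|V_0-v|\le C\big(|t-t(y)|^\gamma+2^{-J\beta}\big)+n^{-\beta a-\eta+o(1)}\quad\text{on }S, \tag{12}$$

$$\|\Gamma\|\le C2^{J(d+1)/2}/m+n^{-2\beta a-\eta}. \tag{13}$$

*Proof.* Define $p_j$ and $r_k$ like $P_j$ and $R_k$, with $\varphi$ in place of $\zeta$ and $\zeta'$. Then $\sum_jp_j=\bar\varphi$ and $\sum_kr_k=\partial u$. By (8) and (10), on $S$,

$$|p_j|\le C2^{-j\beta},\qquad|r_k|\le C2^{-k(\beta-1)}. \tag{14}$$

The products with $(j,k)\notin\mathcal I$ therefore have absolute sum at most $Cn^{-\beta a-\eta}\ln n$.

For $(j,k)\in\mathcal I$, (7) gives $2^j,2^k\le n^{a+C\eta}\le1/h_0$ and $2^{k-j\beta}\le n^{C\eta}$. By Lemma 1(a),

$$\mathbb EP_j=p_j+O(h_0^\beta),\qquad\mathbb ER_k=r_k+O(2^kh_0^\beta).$$

So these means also satisfy (14), and by independence

$$|\mathbb E(P_jR_k)-p_jr_k|\le Ch_0^\beta n^{C\eta}\le n^{-\beta a-\eta}.$$

The set $\mathcal I$ has $O(\ln^2n)$ elements, and the bias of $K_J*\zeta'$ is $O(2^{-J\beta})$. Now Lemma 3 yields (12).

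We turn to (13). The operator $\Pi$ and multiplication by $1/\partial\bar\varphi_0$ are bounded on $L_2(\sigma)$. The covariance operator of a sum of $M$ fields is at most $M$ times the sum of their covariance operators. The Hilbert–Schmidt norm is monotone on nonnegative operators. Hence we may treat $K_J*\zeta'$ and each product separately, losing a constant factor for the former and a power of $\ln n$ for the latter.

By Lemma 1, the covariance of $K_J*\zeta'$ is bounded by $C2^{Jd}/m$ and vanishes for $\|x-x'\|>C2^{-J}$. With (11), this gives the first term of (13). Similarly, the covariances of $P_j$ and $R_k$ satisfy

$$|\Gamma_P|\le C\frac{2^{js}}m\,\mathbb I_{\{\|w-w'\|\le C2^{-j}\}},\qquad|\Gamma_R|\le C\frac{2^{k(d+2)}}m\,\mathbb I_{\{\|x-x'\|\le C2^{-k}\}}.$$

The covariance of $P_jR_k$ is

$$\Gamma_P\Gamma_R+\mathbb EP_j(w)\,\mathbb EP_j(w')\,\Gamma_R+\mathbb ER_k(x)\,\mathbb ER_k(x')\,\Gamma_P.$$

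Write $2^j=n^\lambda$ and $2^k=n^\mu$. By (11) and (14), the three terms have norms at most $n^{-W_i+o(1)}$, where

$$\begin{aligned}W_1&=2-s\lambda-(d+2)\mu+\tfrac12\big((s-1)\max\{\lambda,\mu\}+(d-s)\mu\big),\\W_2&=1+2\beta\lambda-(d+5)\mu/2,\\W_3&=1+2(\beta-1)\mu-(s+1)\lambda/2.\end{aligned}$$

We claim that all three exceed $2\beta a$ on the triangle

$$\lambda\ge a',\qquad\mu\ge a_d,\qquad\beta\lambda+(\beta-1)\mu\le\beta a.$$

By compactness, they then exceed $2\beta a+2\eta$ on $\mathcal I$ when $\eta$ is small and $n$ is large, and (13) follows.

If the triangle is nonempty, then $a'=a_s$, and $\lambda,\mu\le a$ on it by (7). Since $a\le a_*$, we have $1-(d+1)a/2\ge2\beta a$. This gives $W_3>2\beta a$. It also gives

$$W_2\ge1-(d+1)a/2+2(\beta a_s-a)>2\beta a,$$

where the inequality is strict because $\beta\ne\beta_c$ means that $a<a_*$ or $a<\beta a_s$.

The function $W_1$ decreases in both variables and is affine on each side of the diagonal. So it is enough to check the following points of the line $\beta\lambda+(\beta-1)\mu=\beta a$.

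- At the point with $\mu=a_d$, we have $\lambda>\mu$ and $W_1=W_3+(d-s)a_d/2$.
- At the point with $\lambda=a_s$, which is needed only if $\mu\ge\lambda$ there, we have $W_1=W_2$.
- At $\lambda=\mu=\beta a/(2\beta-1)$, the inequality $W_1>2\beta a$ is equivalent to
$$(4\beta+d+1)a+(4\beta+2s)a<8-4/\beta.$$
The first term on the left is at most $2$. The second is at most $2\beta$ and is less than $4$. For $\beta<2$ use $2+2\beta<8-4/\beta$, and for $\beta\ge2$ use $6\le8-4/\beta$. □

For $\beta>\beta_c$, choose $2^{-J}\asymp n^{-a}$ and $m=n/16$. Let $V'$ be an independent copy of $V$, computed from two more blocks. The statistic of an active cube is

$$T_Q=\int VV'\,d\sigma.$$

The same blocks serve for all cubes. The test rejects if $\varphi_0$ does not exist, or if $T_Q>C_2\varepsilon_n$ for some active $Q$.

**Theorem 1.** *Assume Model A, or Model B with (6), and let $\beta>\max\{1,\beta_c\}$. For every $\alpha\in(0,1)$ there is a constant $C_*$ such that*

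$$\limsup_n e_n\big(C_*n^{-4\beta/(4\beta+d+1)}\big)\le\alpha.$$

*Proof.* Here $\varepsilon_n=n^{-2\beta a}$, and $\gamma a'>a$ by (7) and $a<\beta a_s$. Thus $\delta^\gamma=o(\sqrt{\varepsilon_n})$. Lemma 4 gives $|V_0-v|\le C\sqrt{\varepsilon_n}$ and $\|\Gamma\|\le C\varepsilon_n$. Furthermore,

$$\mathbb ET_Q=\|V_0\|^2,\qquad\mathbb Var(T_Q)\le\|\Gamma\|^2+2\|\Gamma\|\,\|V_0\|^2.$$

Since $\int v^2d\sigma=2C_1\mathcal E_Q$, we obtain

$$c\mathcal E_Q-C\varepsilon_n\le\mathbb ET_Q\le C(\mathcal E_Q+\varepsilon_n), \tag{15}$$

$$\mathbb Var(T_Q)\le C\varepsilon_n(\mathcal E_Q+\varepsilon_n). \tag{16}$$

The number of cubes is a constant. Under $\mathcal P_0$ all $\mathcal E_Q$ vanish, so for large $C_2$ Chebyshev's inequality bounds the error of the first kind by $\alpha/2+o(1)$. If $\Delta\ge C_*\varepsilon_n$, then by Lemma 3 some active cube has $\mathcal E_Q\ge cC_*\varepsilon_n$. For large $C_*$, Chebyshev's inequality for that cube bounds the error of the second kind by $\alpha/2+o(1)$. □

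## 3 A reweighted test below the critical smoothness

Now let $1<\beta<\beta_c$. Then

$$a=\beta a_s<a_*,\qquad\gamma=\beta,\qquad H=(\ln n/n)^{a_s}.$$

The term $|t-t(y)|^\beta$ in (12) dominates, and averaging over the layer would give only the rate $\delta^{2\beta}$. We therefore use a random weight whose expectation is concentrated much closer to $t(y)$.

For a constant $\kappa\in(0,1)$, put

$$N=\lceil\kappa\ln n\rceil,\qquad\tau=\delta/N,\qquad\Phi(r)=(\sin r/r)^6.$$

For fixed $\kappa$ we have $\tau^{2\beta}\asymp\varepsilon_n$. In this section all blocks after the first have a common mean size $m\asymp n/N$.

**Lemma 5.** *From $O(N)$ blocks one can compute a real random field $\Omega(w)$ such that, on $S$,*

*(a) $\mathbb E\Omega(w)=\Phi(\bar\varphi(w)/\tau+e(w))+O(N^{-7})$, where $|e(w)|\le1/2$;*

*(b) $\mathbb E\Omega(w)^2\le e^{C_3N}$, where $C_3$ does not depend on $\kappa$;*

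*(c) $\Omega(w)$ and $\Omega(w')$ are independent if $\|w-w'\|>CH$.*

*Proof.* Let $l_1$ be the least integer for which the first bound in (8), at $j=j_s+l_1$, is at most $\tau/4$. Then $2^{l_1\beta}\asymp N$. For $0\le l\le l_1$ put $u_l=\mathbb EP_{j_s+l}/\tau$. By (8), (14) and Lemma 1(a),

$$\sum_lu_l=\bar\varphi/\tau+e,\qquad|e|\le1/2,\qquad|u_l|\le C_4N2^{-l\beta}.$$

Put $M_l=\lceil40C_4N2^{-l\beta/2}\rceil$. Then $M_l\ge c\sqrt N$ and $M:=\sum_lM_l\le CN$. Take $m=n/(4M+16)$, which leaves four blocks for $V$ and $V'$.

Let $U_{l,1},\dots,U_{l,M_l}$ be copies of $P_{j_s+l}/\tau$, each computed from its own block. Since $nH^s\delta^2=\ln n$, Lemma 1(c) bounds their variance by $C2^{ls}N^3/\ln n$. Thus

$$\mathbb EU_{l,q}^2\le CN^22^{ls}. \tag{17}$$

The function $\Phi$ is the characteristic function of a probability measure $\pi$ on $[-6,6]$, the law of a sum of six independent uniform variables on $[-1,1]$. Define

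$$\Omega=\operatorname{Re}\int\prod_{l=0}^{l_1}\Big(\sum_{q=0}^{M_l}\frac{(\mathrm i\xi)^q}{q!}U_{l,1}\cdots U_{l,q}\Big)\,\pi(d\xi).$$

The factors are independent. The expectation of the $l$-th factor is the Taylor polynomial of degree $M_l$ of $e^{\mathrm i\xi u_l}$. Its error is at most

$$\Big(\frac{6e|u_l|}{M_l+1}\Big)^{M_l+1}\le2^{-M_l}\le2^{-c\sqrt N}.$$

There are $O(\ln N)$ factors, so (a) follows.

For $r\ge0$ and integer $k\ge1$, one has $\sum_{q\le k}r^q/q!\le e^k\max\{1,r/k\}^k$. By (17) and the choice of $M_l$, the $L_2$ norm of the $l$-th factor is therefore at most $e^{C(l+1)M_l}$. Since $\sum_l(l+1)M_l\le CN$, we get (b). Lemma 1(b) gives (c). □

Choose $2^{-J\beta}\asymp n^{-\beta a-\eta}$, and compute $V$, $V'$ and $\Omega$ from disjoint blocks. The test is the one of Section 2, with the statistic

$$T_Q=N\int\Omega\,VV'\,d\sigma.$$

**Theorem 2.** *Assume Model A, or Model B with (6), and let $1<\beta<\beta_c$. For every $\alpha\in(0,1)$ there is a constant $C_*$ such that*

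$$\limsup_n e_n\Big(C_*n^{-\frac{2\beta^2}{2\beta+s}}(\ln n)^{-\frac{2\beta(\beta+s)}{2\beta+s}}\Big)\le\alpha.$$

*Proof.* It suffices to prove (15) and (16) for the new statistic. We fix $\eta$ first, and then $\kappa$ with $C_3\kappa\le\eta/2$.

Because $a<a_*$, for small $\eta$ Lemma 4 gives

$$\|\Gamma\|\le n^{-\eta+o(1)}\varepsilon_n,\qquad|V_0-v|\le C\tau^\beta(1+r)^\beta,$$

where $r=|t-t(y)|/\tau\le CN$.

Put $\omega=\mathbb E\Omega$. On each section of $S$ we have $|\bar\varphi|/\tau\asymp r$, and the section contains all $t$ with $r\le N$. Lemma 5(a) therefore implies

$$|\omega|\le C(1+r)^{-6},\qquad\frac1\tau\int\omega\,dt\ge c.$$

Since $2\beta<4$, the function $(1+r)^{2\beta-6}$ is integrable. Expanding $V_0^2$ around $v^2$, we get

$$cv^2-C\tau^{2\beta}\le\frac1\tau\int\omega V_0^2\,dt\le C(v^2+\tau^{2\beta}).$$

Integration over $y$ and $z$ proves (15).

For the variance, observe that

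$$\|V_0\|^2\le C(\mathcal E_Q+\delta^{2\beta})\le n^{o(1)}(\mathcal E_Q+\varepsilon_n).$$

By Lemma 5(b) and the Cauchy–Schwarz inequality,

$$\mathbb E\,\mathbb Var(T_Q\mid\Omega)\le N^2e^{C_3N}\big(\|\Gamma\|^2+2\|\Gamma\|\,\|V_0\|^2\big).$$

By Lemma 3, $|V_0|\le C\delta_d$. So Lemma 5(b), (c) and (11) give

$$\mathbb Var\,\mathbb E\{T_Q\mid\Omega\}\le CN^2e^{C_3N}\delta_d^2H^{s-1}\|V_0\|^2.$$

From $\beta<\beta_c$ and $d\ge s+1$ we get $s(2-\beta)>4\beta^2-2\beta$. Hence $s>4\beta^2-2\beta>\beta^2+1$, and so $(s-1)a_s>\beta a$. By (7), also $2\beta a_d>\beta a$. Thus $\delta_d^2H^{s-1}\le n^{-\eta}\varepsilon_n$ for small $\eta$. Since $e^{C_3N}\le Cn^{\eta/2}$, we conclude that

$$\mathbb Var(T_Q)\le n^{-\eta/2+o(1)}\varepsilon_n(\mathcal E_Q+\varepsilon_n),$$

which implies (16). □

**Corollary 1.** *Assume Model A, or Model B with (6), and let $\beta=\beta_c>1$. Then $e_n(n^\epsilon\varepsilon_n)\to0$ for every $\epsilon>0$.*

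*Proof.* For $\beta'\in(1,\beta)$ we have $\mathcal H(\beta,B)\subset\mathcal H(\beta',CB)$. Apply Theorem 2 with $\beta'$ close to $\beta$, and use the continuity of $a$ as a function of $\beta$. □

**Corollary 2.** *Under the conditions of Theorem 1 or Theorem 2, there are tests whose error probabilities, for large $n$, are at most $n^{-2}$ on $\mathcal P_0$ and on $\mathcal P_1(C\varepsilon_{\lfloor n/\ln n\rfloor})$. They are strongly consistent: for each distribution in $\mathcal P_0$, and each distribution of the model with $\Delta>0$, almost surely only finitely many errors occur.*

*Proof.* Split the data into $\lceil36\ln n\rceil$ groups of equal size, discarding any remainder. Apply the test with $\alpha=1/4$ to each group and take the majority. For large $n$, each group errs with probability at most $1/3$. Hoeffding's inequality gives the bound $n^{-2}$, and the Borel–Cantelli lemma gives strong consistency. □

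## 4 Lower bounds on the separation rate

The lower bounds hold already for uniformly distributed $X$, where the two models coincide.

**Theorem 3.** *Let $\beta>1$ and $B\ge1$. There is $b_0=b_0(\beta,d,s)>0$ such that the following holds in both models for $b\le b_0$. For every $\alpha\in(0,1)$ there is $c_*>0$ with*

$$\liminf_n e_n(c_*\varepsilon_n)\ge1-\alpha.$$

*This remains true if $X$ is known to be uniform and the alternatives are required to be regular.*

*Proof.* Let $t$ be the first coordinate of $w=(t,y)$. Fix a smooth odd function $G$ of period one such that $G(t)=t$ for $|t|\le1/8$, $G>0$ on $(0,1/2)$, and $G'(1/2)\ne0$. We use regression functions

$$D=\kappa_0\big(G(t)+u\big).$$

In each case $u\in\mathcal H(\beta,C)$ with $C=C(\beta,d,s)$, the support of $u$ lies in $\{|t|\le h\}$ with $h\to0$, and $u$ and $\nabla u$ tend to zero uniformly. For a small constant $\kappa_0\le1/2$ and large $n$, it follows that $D\in\mathcal H(\beta,1)$, $|D|\le1/2$, and (4) holds with some $b_0>0$.

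For $|t|\le1/8$, both $D$ and $\bar D$ increase in $t$ with slope $\kappa_0(1+o(1))$. Let $t(y)$ be the zero of $\bar D$ in this range, and put $v=D(t(y),y,z)$. If $v\equiv0$, then $D$ and $\bar D$ have the same sign everywhere, so $\Delta=0$. In general, next to $t(y)$ there is an interval of length $c|v|$ on which $D\bar D<0$ and $|D|\ge|v|/2$. For uniform $X$ the reduced Bayes decision is $\operatorname{sign}\bar D$, so (1) gives

$$\Delta\ge c\iint v^2\,dz\,dy. \tag{18}$$

Fix a smooth function $\psi_0:\mathbb R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$.

*The case $\beta\ge\beta_c$.* Put $h=1/\lceil n^{a_*}\rceil$ and $A=c_1h^\beta$, where $0<c_1\le1$. Partition the range $\mathbb T^{d-1}$ of $(y,z)$ into cubes of side $h$. Take a nonzero smooth function supported inside the unit cube, with integral zero in its last variable, and let $\psi_j$ be its rescaled copy on the $j$-th cube. The null distribution has $u=0$. The alternatives have

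$$u=A\psi_0(t/h)\sum_j\theta_j\psi_j(y,z),\qquad\theta_j=\pm1.$$

Then $\bar D=\kappa_0G$ and $t(y)=0$, so (18) gives $\Delta\ge cA^2\ge cc_1^2\varepsilon_n$.

Let the signs be independent and uniform, and let $\theta'$ be an independent copy of $\theta$. The $\chi^2$ divergence of the mixture from the null distribution satisfies

$$1+\chi^2=\mathbb E\Big(1+\sum_j\theta_j\theta_j'\gamma_j\Big)^n\le\prod_j\cosh(n\gamma_j),$$

where

$$\gamma_j=\int\frac{\kappa_0^2A^2\psi_0(t/h)^2\psi_j^2}{1-\kappa_0^2G^2}\,dx\le CA^2h^d.$$

There are $h^{-(d-1)}$ cubes. Hence

$$1+\chi^2\le\exp\big(Cc_1^4n^2h^{4\beta+d+1}\big)\le\exp(Cc_1^4).$$

For small $c_1$, the total variation distance is at most $\alpha$.

*The case $\beta<\beta_c$.* Here $s\ge3$. Put

$$h=1/\lceil(n/\ln n)^{a_s}\rceil,\qquad A=h^\beta,\qquad N=\lceil50\ln n\rceil,\qquad\tau=\frac A{\pi N}.$$

Then $\tau^{2\beta}\asymp\varepsilon_n$. Partition the range $\mathbb T^{s-1}$ of $y$ into cubes of side $h$. Let $\psi_j$ and $\chi_j$ be rescaled copies, on the $j$-th cube, of two fixed nonzero smooth functions with values in $[0,1]$ and support inside the unit cube. Choose them so that $\psi_j=1$ on the support of $\chi_j$. With $x^{(d)}$ the last coordinate, define

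$$u=\psi_0(t/h)\sum_j\Big[-A\theta_j\psi_j(y)+\tau^\beta\big(\cos(t/\tau)-r_j\big)\chi_j(y)\cos(2\pi x^{(d)})\Big].$$

The first term moves the reduced boundary, and the second adds a fine ripple that depends on a deleted feature. Since $\tau\le h$, the function $u$ has the required properties whenever $|\theta_j|,|r_j|\le1$.

Let the $I_j$ be independent binomial variables with parameters $N$ and $1/2$, and put $\theta_j=I_j/N$. Under the null prior take $r_j=(-1)^{I_j}$. Under the alternative prior take $r_j=-(-1)^{I_j}$.

Since $A=o(h)$, on the $j$-th cube we have $t(y)=A\theta_j\psi_j(y)$. Where $\chi_j\ne0$, this gives $\cos(t(y)/\tau)=(-1)^{I_j}$. Thus

$$v=\kappa_0\tau^\beta\big((-1)^{I_j}-r_j\big)\chi_j(y)\cos(2\pi x^{(d)}).$$

So the null prior is supported on $\mathcal P_0$. By (18), the alternative prior is supported on $\mathcal P_1(c\tau^{2\beta})$.

For $k<N$, the $N$-th difference of a polynomial of degree $k$ vanishes, so $\mathbb E\{I_j^k(-1)^{I_j}\}=0$. Consequently, every polynomial in $(\theta_j,r_j)$ of degree less than $N$ has the same expectation under the two priors.

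Let $D_0$ be the regression function with all $\theta_j=r_j=0$. Then $D-D_0=\sum_jd_j$, where $d_j$ is linear in $(\theta_j,r_j)$ and $|d_j|\le A$. The functions $d_j$ are supported on disjoint boxes of volume $h^s$. Since $nh^s$ exceeds a positive power of $n$, with probability $1-o(1)$ each box contains at most $2nh^s$ design points. Condition on such a design. Under both mixtures, the labels in different boxes are independent.

In a box with $\nu$ points, the likelihood ratio with respect to $D_0$ is

$$\prod_{i=1}^\nu\big(1+d_j(X_i)\xi_i\big),\qquad\xi_i=\frac{Y_i}{1+Y_iD_0(X_i)}.$$

Under $D_0$, the $\xi_i$ are independent and centered, with variances at most $4/3$. Expand the product into orthogonal terms, and subtract its averages under the two priors. All terms of degree less than $N$ cancel. Since $\nu A^2\le2\ln n$, the squared $L_2$ norm of the difference is at most

$$4\sum_{k\ge N}\binom\nu k(2A^2)^k\le4\sum_{k\ge N}\Big(\frac{4e\ln n}k\Big)^k\le8\cdot4^{-N}.$$

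There are at most $n$ boxes. Hence the total variation distance between the two mixtures tends to zero, and $e_n(c\varepsilon_n)\to1$. □

The first family in this proof also justifies the comparison with classification. Take $h\asymp n^{-a_d}$ and $c_1$ small. Changing one sign $\theta_j$ then changes the law of the sample by a squared Hellinger distance at most $CnA^2h^d\le Cc_1^2$. For any decision, the excess errors over the $j$-th cube under the two values of $\theta_j$ add up to at least $cA^2h^{d-1}$. By Assouad's lemma, every rule has worst-case expected excess error at least $cn^{-2\beta/(2\beta+d)}$ on these regular distributions. Thus one can detect features whose benefit is polynomially smaller than the minimax excess error of classification.

Theorems 1–3 determine the separation rate up to constant factors for $\beta\ne\beta_c$ and small $b$, in Model A and, under (6), in Model B. Above the critical smoothness the lower bound needs only a single null distribution, so not knowing the boundary costs nothing in rate. Below it, the uncertainty about the boundary determines the rate. We have not determined the logarithmic factor at $\beta=\beta_c$, or the rate in Model B when (6) fails. The tests use the values of $\beta$, $b$ and $B$, and we make no claim about their computational cost.

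## References

[1] Audibert, J.-Y. and Tsybakov, A. B.: Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633, 2007.

[2] Butucea, C., Mougeot, M. and Tribouley, K.: Functional approach for excess mass estimation in the density model. *Electronic Journal of Statistics*, 1:449–472, 2007.

[3] Cai, T. T. and Low, M. G.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

[4] Chen, X., Chen, Z. and Gao, W. Y.: Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607, 2025.

[5] Chen, X. and Gao, W. Y.: Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673, 2025.

[6] Devroye, L., Györfi, L. and Lugosi, G.: *A Probabilistic Theory of Pattern Recognition*, Springer, New York, 1996.

[7] Györfi, L., Linder, T. and Walk, H.: Distribution-free tests for lossless feature selection in classification and regression. Preprint, 2023.

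[8] Györfi, L. and Walk, H.: Detecting ineffective features for pattern recognition. Oberwolfach Preprint OWP 2017-26, 2017.

[9] Han, Y., Jiao, J. and Mukherjee, R.: On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 177:1243–1294, 2020.

[10] Ingster, Yu. I. and Suslina, I. A.: *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York, 2003.

[11] Juditsky, A. and Nemirovski, A.: On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30:498–527, 2002.

[12] Lepski, O., Nemirovski, A. and Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

[13] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A.: Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pp. 335–421, IMS, 2008.

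[14] Samworth, R. J.: Optimal weighted nearest neighbour classifiers. *Annals of Statistics*, 40:2733–2763, 2012.

[15] Shi, C., Song, R. and Lu, W.: On testing conditional qualitative treatment effects. *Annals of Statistics*, 47:2348–2377, 2019.

[16] Sutherland, D. J.: Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.

[17] Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M.: A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association*, 118:1645–1658, 2023.
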